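# Maximum Likelihood Embeddings Memorize Rare Words, Two Dimensions at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Embeddings of two discrete variables can be fitted by maximizing a low-rank Poisson likelihood. High-dimensional analyses replace this likelihood by a quadratic approximation. We ask whether the two objectives learn the same embedding, and show that rare words make them differ. A fitted dimension can learn one true direction. Alternatively, two dimensions together can memorize one chance co-occurrence in every context. We prove that, to leading order, dimensions cannot be shared between these uses. This gives explicit formulas for the maximal likelihood and for the error of every near-maximizer, in every fixed dimension. The error falls with the sample size in sharp steps, located at multiples of the logarithm of the inverse smallest frequency. The steps depend on the parity of the fitted dimension. Over a wide range of sample sizes, a one-dimensional embedding is recovered when the fitted dimension is odd and missed when it is even, while the quadratic method recovers it in both cases.

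## 1 Introduction

An embedding assigns vectors $u_i$ to $m$ words and $v_j$ to $n$ contexts, so that $u_i^\top v_j$ measures how strongly $i$ and $j$ are associated. Azar, Emami, Fletcher and Rangan [1] study how well such vectors can be estimated from counts

$$
Z_{ij}\sim \mathrm{Poisson}\big(r_ic_j\,e^{u_i^\top v_j/\sqrt m}\big), \tag{1}
$$

where $r_i$ and $c_j$ are unknown frequencies. They define a regularized maximum likelihood (ML) estimator and expand its objective to second order. They then analyze approximate message passing (AMP) for the resulting quadratic loss.

The expansion is accurate at the true parameters, but ML searches over all parameters. Does it learn what the quadratic loss learns, and how does the answer depend on the frequencies?

Let $S_k$ be the information per context in the $k$ strongest true directions. Suppose that the contexts are equally frequent and that the rarest words have expected count $\varepsilon\ll1$ per context, while the average word has expected count at least one. We show that with $d$ fitted dimensions the maximal log-likelihood ratio per context is, to leading order,

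$$
\max_{0\le k\le d}\Big\{S_k+\Big\lfloor\frac{d-k}{2}\Big\rfloor\log\frac1\varepsilon\Big\}.
$$

The quadratic loss sees only the term $k=d$. In the other terms, a bounded number of rare words take over $d-k$ coordinates of the embedding of almost every context.

The paper makes three contributions.

- *Value of the likelihood:* We prove this formula, for heterogeneous row and column frequencies and with no bound on the fitted vectors. The frequencies may be fitted jointly or by counting.
- *Error of the estimator:* Every near-maximizer has the error of an estimator that knows the first $k$ directions and nothing else, where $k$ attains the maximum. This covers the $L_1$ penalty of [1] with any fixed weight, and its $L_2$ penalty with a sufficiently small weight.
- *Sharp sample thresholds:* True directions are learned in pairs, at explicit sample sizes of order $mn\log(1/\varepsilon)$. For odd $d$, one direction is learned much earlier. The quadratic method needs only order $mn$ samples.

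**Prior work:** Model (1) is a scaling of Goodman's association model [2]. Its relation to the singular value decomposition is classical for tables of fixed size [3], and is developed in [4]. In high dimensions, the reduction to a quadratic loss is known as channel universality [5]. Grant, Jagannath and Ko [6] prove it for rank-one likelihood maximization over a compact parameter set. Compactness excludes the fits that matter here.

The closest result without compactness is due to Chardon, Pathak and Zhivotovskiy [7]. For logistic regression with $N$ observations and $d\ge3$ parameters, they show that the worst-case log-likelihood ratio has order $d\log(eN/d)$. Their lower bound uses Vandermonde designs. That result concerns one regression with a fixed design, and determines the order but not the constant. In our problem the design is also fitted, and the constant determines what is learned.

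Singling out $h$ items with $2h$ dimensions is the classical neighborliness of cyclic polytopes [8]. It has been used to study which graphs and distributions embeddings can represent [9, 10], and our lower bound adapts it. Our upper bound borrows random sampling from computational geometry [11] and bracketing from likelihood theory [12]. The main new step is Lemma 6, which shows that learning and memorization cannot share dimensions.

## 2 Problem Formulation

### 2.1 Poisson Measurements

The true vectors lie in $\mathbb R^{d_0}$. Put $\mu_{ij}=r_ic_j$ and $M_{ij}=u_i^\top v_j/\sqrt m$. Given these, the counts are independent with law (1). The bias terms of [1] are $\log r_i$ and $\log c_j$.

### 2.2 The Likelihood Ratio

A fit of dimension $d$ has intensities $\mu_{ij}e^{X_{ij}}$, where

$$
X_{ij}=\hat u_i^\top\hat v_j/\sqrt m+a_i+b_j,\qquad \hat u_i,\hat v_j\in\mathbb R^d. \tag{2}
$$

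Here $a_i$ and $b_j$ are the errors in the fitted biases. Let $\mathcal X$ be the set of all such matrices. They have rank at most $d+2$. For a set $D$ of cells, define

$$
\ell_D(X)=\sum_{D}\big[Z_{ij}X_{ij}-\mu_{ij}(e^{X_{ij}}-1)\big],\qquad
\langle X,Y\rangle_D=\sum_D\mu_{ij}X_{ij}Y_{ij},
$$

$$
Q_D(X)=\langle M,X\rangle_D-\tfrac12\|X\|_D^2=\tfrac12\|M\|_D^2-\tfrac12\|X-M\|_D^2 .
$$

We omit $D$ when it is the whole table. Thus $\ell(X)$ is the log-likelihood ratio of the fit against the intensities $\mu$.

## 3 Likelihood-Based Estimation

### 3.1 Regularized Maximum Likelihood

The *joint* estimator of [1] maximizes $\ell(X)-\sum_ig(\hat u_i)-\sum_jg(\hat v_j)$, with $g=\lambda\|\cdot\|_1$ or $g=\frac\lambda2|\cdot|^2$. The maximum need not be attained when $\lambda=0$. We therefore call a fit a *$\Delta$-maximizer* if $\ell(X)\ge\sup_{\mathcal X}\ell-n\Delta$.

### 3.2 Two step estimation

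The *two step* estimator has the same objective, but first fixes the biases by counting. Scaled to match the total count, this gives $\hat\mu_{ij}=Z_{i\cdot}Z_{\cdot j}/Z_{\cdot\cdot}$, where a dot denotes summation. In (2) it means $a_i+b_j=\Gamma_{ij}:=\log(\hat\mu_{ij}/\mu_{ij})$.

Without a penalty, the quadratic loss of [1] is minimized by the best rank-$d$ approximation of $(Z-\hat\mu)/\sqrt{\hat\mu}$. Dividing that approximation entrywise by $\sqrt{\hat\mu}$ gives an estimate $X^{\rm quad}$ of $M$.

### 3.3 Error measures

A few very large entries could make the squared error large without harming most of the fit. We remove them first.

Call a row or column *heavy* if the sum of $\min(X_{ij}^2,1)$ along it exceeds $\log^3n$. Put $\delta=\log^{-2}n$. A *hub row* is a row with $|X_{ij}|>\delta$ in some column that is not heavy. Hub columns are defined symmetrically. Let $I$ and $J$ be the sets of hub rows and columns.

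Let $I_0$ and $J_0$ be the rows and columns that are neither heavy nor hubs. We call $I_0\times J_0$ the *core*, and denote it by the subscript $0$. Lemma 8 shows that it omits only $o(n)$ rows and columns. With $\Sigma^u$ the covariance of $u_i$, define

$$
\mathrm{MSE}=\frac{\|X-M\|_0^2}{\|M\|_0^2},\qquad
\mathrm{MSE}_V=\min_{f\ \rm affine}\frac{\sum_{j\in J_0}c_j\,|(\Sigma^u)^{1/2}(f(\hat v_j)-v_j)|^2}{\sum_{j\in J_0}c_j\,|(\Sigma^u)^{1/2}v_j|^2}.
$$

The first is the frequency-weighted error used in [1], evaluated for $X$ on the core. The second measures how well the true context vectors can be read off the fitted ones, even when the readout $f$ is chosen knowing the truth.

## 4 Analysis in the Large System Limit

### 4.1 Formal model

Let $n\to\infty$ with $m/n\to\beta\in(0,\infty)$ and with $d,d_0$ fixed. The variables $r_i,c_j,u_i,v_j$ are mutually independent copies of $R^u,R^v,u,v$.

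The variables $R^u$ and $R^v$ have compact supports in $(0,\infty)$, with endpoints $r_\pm,c_\pm$ and means $\bar r,\bar c$. The vectors $u$ and $v$ are bounded and centered, with nonsingular covariances $\Sigma^u,\Sigma^v$. Choose $\kappa$ so that

$$
\mathbb E\log\frac{r_+}{R^u}\le\kappa,\qquad \mathbb E\log\frac{c_+}{R^v}\le\kappa,\qquad (u^\top v)^2\le\kappa\,\mathbb E(u^\top v)^2\ \text{ a.s.} \tag{3}
$$

Constants $C$ depend only on $d,d_0,\beta,\kappa$. The symbols $O$ and $o$ refer to $n\to\infty$ and may depend on the four laws. "With high probability" (w.h.p.) also refers to $n\to\infty$.

The number of samples per cell is $\rho=\bar r\bar c$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\Sigma^u\Sigma^v$, followed by zeros. Define

$$
S_k=\frac\rho2\sum_{a\le k}\sigma_a,\qquad S=S_{d_0},\qquad h_k=\Big\lfloor\frac{d-k}2\Big\rfloor,
$$

$$
L_u=\log_+\frac1{r_-\bar c},\qquad L_v=\log_+\frac1{\bar rc_-},\qquad \Lambda=L_u+\beta L_v,
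$$

$$
\Psi(t)=\max_{0\le k\le d}\{tS_k+h_k\Lambda\},\qquad \mathcal E=\sqrt S+\log(3+\Lambda).
$$

### 4.2 Selecting the bias distribution

Two choices make $\Lambda$ large while $\kappa$ stays fixed.

*Rare words.* Let $R^v=1$. Let $R^u=\varepsilon$ with probability $\pi$, and $R^u=r_+$ otherwise, where $0<\pi\le1/\log(r_+/\varepsilon)$ and $\rho\ge1$. Then $\Lambda=\log(1/\varepsilon)$, however small $\pi$ is. Each rare word still occurs about $\varepsilon n$ times.

*Sparse tables.* If $R^u=\varepsilon$ and $R^v=1$, then $\Lambda=(1+\beta)\log(1/\varepsilon)$.

### 4.3 Main results

**Theorem 1.** *With high probability,*

$$
\Big|\frac1n\sup_{X\in\mathcal X}\ell(X)-\Psi(1)\Big|\le C\mathcal E .
$$

*The same holds for the supremum over two step fits.*

**Theorem 2.** *Fix $\Delta\ge0$ and $0<\tau\le1/2$. Suppose that the same $k$ attains the maximum in $\Psi(1-\tau)$ and in $\Psi(1+\tau)$. Then w.h.p. every $\Delta$-maximizer satisfies*

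$$
\Big|\mathrm{MSE}-\Big(1-\frac{S_k}S\Big)\Big|\le\frac{C(\mathcal E+\Delta)}{\tau S}.
$$

*If $L_u\ge\beta L_v$, the same bound holds for $\mathrm{MSE}_V$.*

If $L_u\le\beta L_v$, the last statement holds for the word vectors, by symmetry.

**Proposition 3.** *With high probability, every fit within $n$ of the optimum of the joint or two step objective is a $\Delta$-maximizer, with the following values of $\Delta$.*

1. *For the $L_1$ penalty with any fixed $\lambda\ge0$, we may take $\Delta=C\mathcal E+C'\lambda$. Here $C'$ depends only on $\beta$ and the laws of $u$ and $v$.*
2. *For the $L_2$ penalty with $0\le\lambda\le\lambda_0$, we may take $\Delta=C\mathcal E$. Here $\lambda_0>0$ depends on the model but not on $n$.*

*For comparison, if $d\ge d_0$ then w.h.p. $\|X^{\rm quad}-M\|^2/\|M\|^2\le C/S$.*

The relative error $\mathcal E/S$ is small once $S\gg\log(3+\Lambda)$. In particular, the results are sharp when $S$ and $\Lambda$ are large and comparable.

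The maximum in $\Psi$ can be restricted to $k\equiv d\pmod2$. Passing from $k$ to $k+2$ gains $\rho(\sigma_{k+1}+\sigma_{k+2})/2$ and loses $\Lambda$. So ML acquires directions $k+1$ and $k+2$ together, at

$$
\rho=\frac{2\Lambda}{\sigma_{k+1}+\sigma_{k+2}},\qquad k\equiv d\!\!\pmod 2,\quad k\le d-2. \tag{4}
$$

## 5 Proofs

We first study one column with the row parameters fixed (Sections 5.2 and 5.3). We then reduce the table to that case (Section 5.4) and construct a matching fit (Section 5.5).

### 5.1 Preliminaries

A *flat* is an affine subspace. We use the following standard facts. For (F2)–(F4), see [13, Chapters 5, 6 and 13].

- **(F1)** A compact set spanning a $p$-dimensional linear space has $p$ elements of which every element is a linear combination with coefficients in $[-1,1]$. To see this, maximize the absolute determinant and use Cramer's rule.
- **(F2)** A $p$-dimensional polytope with $N$ facets has at most $C_pN^{\lfloor p/2\rfloor}$ vertices. This follows from McMullen's upper bound theorem.
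- **(F3)** Any $N$ real polynomials of degree at most $D$ in $s$ variables have at most $(50DN)^s$ sign patterns in $\{-,0,+\}^N$. This is a form of Warren's bound.
- **(F4)** A bounded convex set in $\mathbb R^p$ that contains no $(k+1)$-dimensional ball of radius $\eta$ lies within $C_p\eta$ of a flat of dimension at most $k$. This follows from John's theorem.
- **(F5)** Let $G$ be a symmetric $N\times N$ matrix with independent centered entries on and above the diagonal. If $|G_{ij}|\le b$ and $\max_i\sum_j\mathbb EG_{ij}^2\le s^2$, then $\mathbb P(\|G\|_{\rm op}>Cs+t)\le Ne^{-t^2/(Cb^2)}$, with $C$ universal [14, Corollary 3.12 and Remark 3.13].

A change of coordinates that preserves $u^\top v$ lets us assume that $\Sigma^u$ is the identity and $\Sigma^v=\mathrm{diag}(\sigma_a)$. By Hoeffding's inequality, the empirical means of $r_iu_i$, $r_iu_iu_i^\top$, $c_jv_j$ and $c_jv_jv_j^\top$ are w.h.p. within $n^{-1/3}$ of their expectations. We work on this event. In particular $\|M\|^2=2nS+o(n)$, and this remains true after deleting any $o(n)$ rows and columns.

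**Lemma 4.** *Let $W_{ij}=(Z_{ij}-\mu_{ij}-\mu_{ij}M_{ij})/\sqrt{\mu_{ij}}$. The following hold w.h.p.*

*(a) $\max Z_{ij}\le\log n$ and $\|W\|_{\rm op}\le C\sqrt n$.*

*(b) For every rectangle $D$ and every $X\in\mathcal X$ with $|X_{ij}|\le\eta\le1$ on $D$,*

$$
|\ell_D(X)-Q_D(X)|\le C\sqrt n\,\|X\|_D+\eta\|X\|_D^2 .
$$

*(c) $\max|\Gamma_{ij}|=O(n^{-1/2}\log n)$ and $\|\Gamma\|^2\le Cn$.*

*Proof.* (a) The first claim is a Poisson tail bound. The variables $\min(Z_{ij},\log n)/\sqrt{\mu_{ij}}$ are $O(\log n)$ and have conditional variance at most $1+o(1)$. On the event in the first claim, their centered versions differ from $W_{ij}$ by $O(1/n)$. Apply (F5) to the symmetric block matrix built from them.

(b) We have

$$
\ell_D(X)-Q_D(X)=\sum_DW_{ij}\sqrt{\mu_{ij}}X_{ij}-\sum_D\mu_{ij}\big(e^{X_{ij}}-1-X_{ij}-\tfrac12X_{ij}^2\big).
$$

The matrix $(\sqrt{\mu_{ij}}X_{ij})$ has rank at most $d+2$, so (a) bounds the first sum. Taylor's theorem bounds the second.

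(c) Write $\Gamma_{ij}=a_i+b_j-b_0$, with $e^{a_i}=Z_{i\cdot}/\mu_{i\cdot}$, $e^{b_j}=Z_{\cdot j}/\mu_{\cdot j}$ and $e^{b_0}=Z_{\cdot\cdot}/\mu_{\cdot\cdot}$. Poisson tails make all these terms $O(n^{-1/2}\log n)$. Let $\mathbf e$ be the unit vector proportional to $(\sqrt{c_j})$. Since $\sum_jc_jv_j=o(n)$,

$$
\sum_i\mu_{i\cdot}(e^{a_i}-1)^2=|(W+\sqrt\mu\circ M)\mathbf e|^2\le Cn,
$$

where $\circ$ is the entrywise product. The terms $b_j$ are treated symmetrically, and $b_0$ by Jensen's inequality. ∎

### 5.2 Memorization in One Column

**Lemma 5.** *Let $L\ge0$, and let $z_1,\dots,z_N$ be independent Poisson variables with means $\mu_i\ge e^{-L}$. Put $\ell(x)=\sum_i[z_ix_i-\mu_i(e^{x_i}-1)]$. For every flat $F\subset\mathbb R^N$ of dimension at most $p$ and every $t\ge\log(3+L)$,*

$$
\mathbb P\Big(\sup_F\ell>\lfloor p/2\rfloor L+C_pt\Big)\le e^{-t}.
$$

*Proof.* In this proof constants depend only on $p$. Put $\mathcal H(x)=\sum_i\mu_i(e^{x_i/2}-1)^2$. For fixed $x$,

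$$
\mathbb Ee^{\ell(x)}=1,\qquad \mathbb Ee^{\ell(x)/2}=e^{-\mathcal H(x)/2}. \tag{5}
$$

This settles the case of a point, so assume $\dim F=p\ge1$. Let $T\ge3+L$, and let $A\subset F$ be compact with $\mathcal H\le T$ on $A$. We claim that

$$
\mathbb P\big(\max_A\ell>s\big)\le Ce^{-T}+e^{\lfloor p/2\rfloor L}\,T^C\sup_{\bar x}\mathbb P\big(\ell(\bar x)>s-2\big), \tag{6}
$$

where $\bar x$ ranges over fixed vectors with $\sqrt{\mathcal H(\bar x)}\ge\min_A\sqrt{\mathcal H}-2$.

*Step 1: few coordinates can be large.* By (F1), each $x\in A$ equals $\sum_a\alpha_ax^a$ with $|\alpha_a|\le1$, for at most $p+1$ fixed points $x^a\in A$. Put $\phi_i=\sum_a|x_i^a|$ and $E=\{i:\phi_i>1\}$. Since $\min(x^2,1)\le7(e^{x/2}-1)^2$, we have $\sum_i\mu_i\min(\phi_i^2,1)\le CT$. Hence

$$
|E|\le CTe^L,\qquad \sum_{i\in E}\mu_ie^{x_i}\le2\mathcal H(x)+2\sum_{i\in E}\mu_i\le T':=CT\quad(x\in A).
$$

The sums $\xi_a=\sum_{i\notin E}(z_i-\mu_i)x^a_i$ satisfy $\mathbb Ee^{\pm\xi_a}\le e^{CT}$. So the event $\Omega$ that all $|\xi_a|\le CT$, with a larger constant, has probability at least $1-Ce^{-T}$.

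On $\Omega$, the part of $\ell$ outside $E$ is $CT$-Lipschitz in $\alpha$. Rounding $\alpha$ to a fixed grid of $T^C$ points therefore changes that part by at most $1$. It also moves the vector $(\sqrt{\mu_i}e^{x_i/2})_{i\notin E}$ by at most $1$.

*Step 2: a random polytope.* Fix a box in $F$ containing $A$. Let $\zeta_i$ be independent standard exponential variables, independent of $z$. Let $\Pi$ be the part of the box where $\mu_ie^{x_i}\le T'\zeta_i$ for all $i\in E$. It is defined by $N_0=|E|+2p$ linear inequalities. Since the thresholds have densities, $\Pi$ is almost surely empty or simple. Each $x\in A$ lies in $\Pi$ with probability at least $1/e$.

Any $p$ of the bounding hyperplanes with independent normals meet in a point $w$. Given their thresholds, $w\in\Pi$ with probability at most $\exp(-\sum'\mu_ie^{w_i}/T')$, where the sum runs over the other indices in $E$. Take $y=C\log N_0$ with $(N_0^p+N_0)e^{-y}\le1/10$. With probability at least $9/10$, all $\zeta_i\le y$ and every vertex $w$ satisfies

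$$
\sum_{i\in E}\mu_ie^{w_i}\le(p+1)yT'\le CT^2 .
$$

By convexity this bound then holds throughout $\Pi$. Call a simple $\Pi$ with this property *good*. Each $x\in A$ lies in a good $\Pi$ with probability at least $1/4$. By Fubini's theorem,

$$
\mathbb P\big(\Omega,\ \max_A\ell>s\big)\le4\sup_{\Pi\ \rm good}\mathbb P\big(\Omega,\ \max_{A\cap\Pi}\ell>s\big).
$$

*Step 3: rounding on $E$.* The barycentric subdivision of a simple polytope has $p!$ simplices per vertex. By (F2), a good $\Pi$ is thus a union of at most $CN_0^{\lfloor p/2\rfloor}$ simplices.

Consider one of them, with vertices $w^0,\dots,w^p$. Put $\bar w_i=\max_aw^a_i$ and $\nu_i=\mu_ie^{\bar w_i}$, so that $\sum_E\nu_i\le CT^2$. A point with barycentric coordinates $\gamma_a$ satisfies

$$
\mu_ie^{x_i}=\nu_i\prod_ae^{-\gamma_a(\bar w_i-w_i^a)} .
$$

The function $\gamma\mapsto\sum_E\nu_ie^{-\gamma(\bar w_i-w^a_i)}$ is continuous and nonincreasing. Cut $[0,1]$ into at most $CT^2$ intervals on each of which it varies by at most $1/(p+1)$. Round each $\gamma_a$ down to the left endpoint of its interval in the displayed product.

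This defines $\bar x_i\ge x_i$ for $i\in E$. All factors in the product lie in $[0,1]$, so $\sum_E\mu_i(e^{\bar x_i}-e^{x_i})\le1$. The part of $\ell$ on $E$ therefore falls by at most $1$, and $(\sqrt{\mu_i}e^{x_i/2})_{i\in E}$ moves by at most $1$.

Together with Step 1, this produces at most $e^{\lfloor p/2\rfloor L}T^C$ vectors $\bar x$. A union bound proves (6).

*Step 4: summing over shells.* By exhaustion, (6) also applies to closed unbounded sets $A$. Let $T_0=C_0(3+L+t)$.

On the shell $T/2\le\mathcal H\le T$, with $T=2^aT_0$ and $a\ge1$, take $s=0$. There $\mathcal H(\bar x)\ge T/4$, so (5) bounds the last probability in (6) by $e^{1-T/8}$. For large $C_0$, these shells contribute at most $e^{-t}/2$ in total.

On $\{\mathcal H\le T_0\}$, take $s=\lfloor p/2\rfloor L+C_pt$ and use the bound $e^{2-s}$ from (5). Since $\log T_0\le Ct$, this contributes at most $e^{-t}/2$ for large $C_p$. ∎

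### 5.3 Learning and Memorization Cannot Share Dimensions

We now give the column a second task, which is to match a signal $y$. Let $r_1,\dots,r_N\ge e^{-L}$ be fixed, with $L\ge0$, and let $H\ge3+L$. Let $c\in[c_-,1]$ be random, with $c_->0$ and $\mathbb E\log(1/c)\le\kappa$. Given $c$, let the $z_i\sim\mathrm{Poisson}(cr_i)$ be independent.

Let $y\in\mathbb R^{d_0}$ be centered and independent of $(c,z)$, with $|y|^2\le H$. Let $s_k$ be half the sum of the $k$ largest eigenvalues of $\mathbb Eyy^\top$, padded with zeros. For a flat $F\subset\mathbb R^N\times\mathbb R^{d_0}$ of dimension at most $d$, define

$$
\ell_c(x)=\sum_i[z_ix_i-cr_i(e^{x_i}-1)],\qquad
\Phi=\sup_{(x,q)\in F}\Big\{\ell_c(x)+c\big(q^\top y-\tfrac12|q|^2\big)\Big\}. \tag{7}
$$

**Lemma 6.** *With $B=CH/c_-$,*

$$
\mathbb E\max(\Phi,-B)\le\max_{0\le k\le d}\{s_k\,\mathbb Ec+h_kL\}+C\log H .
$$

The idea is as follows. To track $y$ in $k$ directions, the column must be able to move in those directions. By concavity it can then reach, at almost no cost, one of a few fixed flats of codimension $k$. Lemma 5 limits memorization on those flats.

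*Proof.* First fix $c\in(0,1]$, and put $H_c=H/c\ge3+L+\log(1/c)$. Let $G=\max(0,\sup_F\ell_c)$. Then $\Phi\le G+H$. Lemma 5 gives a constant $C_1$ with

$$
\mathbb EG\le CH_c,\qquad \mathbb E\big[(G+H)\,\mathbf 1\{G>C_1H_c\}\big]\le C. \tag{8}
$$

*Step 1: the number of free directions.* Call $z$ *active* if $G\le C_1H_c$ and $\Phi>0$ for some $y$ with $|y|^2\le H$. Suppose $z$ is active.

A point whose objective in (7) is at least $-b$ has $c|q|^2\le4(G+H+b)$. Taking $b=0$, we see that a point with positive objective for one $y$ has objective at least $-CH_c$ for every $y$. Hence $\Phi\ge-CH_c$ for every $y$, and truncation at $-B$ has no effect when $c\ge c_-$. It also follows that the supremum may be restricted to the convex set

$$
K=\{(x,q)\in F:\ \ell_c(x)\ge-C_2H_c,\ |q|\le C_2H_c\},
$$

which does not depend on $y$.

Let $G_K=\max(0,\sup_K\ell_c)$. Let $\omega$ be the largest $k$ for which the $q$-projection $K_q$ of $K$ contains a $k$-dimensional ball of radius $1/H$. For inactive $z$, put $G_K=\omega=0$.

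For active $z$,

$$
\Phi\le G_K+\tfrac c2\big(|y|^2-\mathrm{dist}(y,K_q)^2\big).
$$

By (F4), $K_q$ lies within $C/H$ of an $\omega$-dimensional flat. The mean squared distance from $y$ to any such flat is at least $\mathbb E|y|^2-2s_\omega$. Averaging over $y$ and then $z$, and using (8) for inactive $z$, we get

$$
\mathbb E[\max(\Phi,-B)\mid c]\le\mathbb E[G_K+cs_\omega\mid c]+C. \tag{9}
$$

*Step 2: free directions limit memorization.* Put $p_k(c)=\mathbb P(\omega\ge k\mid c)$. We claim that for $c\le c'\le1$ and $0\le k\le d$,

$$
\mathbb P\big(G_K>h_kL+C\log H_c\mid c\big)\le1-p_k(c')+CH_c^{-2}. \tag{10}
$$

For $k=0$ this follows from Lemma 5. For $k\ge1$, draw counts $z'$ at frequency $c'$, with associated $K'$ and $\omega'$. Obtain $z$ by keeping each occurrence independently with probability $c/c'$.

On the event $\omega'\ge k$, choose $w^a=(x^a,q^a)\in K'$, for $a=0,\dots,k$, as functions of $z'$. Choose them so that the $q^a$ form a regular simplex of circumradius $1/H$. Then

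$$
\mathbb E[\ell_c(x^a)\mid z']=\frac c{c'}\,\ell_{c'}(x^a)\ge-C_2H_c .
$$

So the nonnegative variable $(G-\ell_c(x^a))\mathbf 1\{\omega'\ge k\}$ has mean at most $CH_c$. By Markov's inequality, outside an event of probability $CH_c^{-2}$, the condition $\omega'\ge k$ implies $\ell_c(x^a)\ge-H_c^3$ for all $a$.

Suppose that these inequalities hold and that $G_K>0$. Choose $w\in K$ at which $\ell_c\ge G_K-1$. Consider the simplex with vertices

$$
(1-H_c^{-3})\,w+H_c^{-3}\,w^a,\qquad a=0,\dots,k .
$$

Since $\ell_c$ is concave and $G_K\le C_1H_c$, we have $\ell_c\ge G_K-C$ on this simplex. Its $q$-projection lies in $\{|q|\le C_2H_c\}$ and contains a $k$-dimensional ball of radius $H_c^{-4}/d$.

By the Cauchy–Binet formula, there is a set $A$ of $k$ coordinates on which the projection of that ball contains a ball of radius $H_c^{-4}/C$. In particular, $q_A$ maps $F$ onto $\mathbb R^k$. The simplex therefore meets one of the flats

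$$
\{(x,q)\in F:\ q_A=g\},
$$

where $A$ is a $k$-set for which $q_A$ is onto, and $g$ lies in a fixed grid of at most $H_c^C$ points.

These flats are deterministic and have dimension at most $d-k$. Apply Lemma 5 to their $x$-projections, with $L+\log(1/c)$ in place of $L$ and $t=C\log H_c$. Outside an event of probability $H_c^{-2}$, we have $\ell_c\le h_kL+C\log H_c$ on all of them. This proves (10).

*Step 3: averaging over the frequency.* Let $\bar p_k(c)=\sup_{c\le c'\le1}p_k(c')$. This is nonincreasing in both $c$ and $k$. Integrate the tail bounds (10), using $G_K\le C_1H_c$ and $h_d=0$. The right side of (9) is then at most

$$
\sum_{k=1}^d\Big[(h_{k-1}-h_k)L\,(1-\bar p_k(c))+(s_k-s_{k-1})\,c\,\bar p_k(c)\Big]+C\log H_c .
$$

Put $\pi_k=\mathbb E\bar p_k(c)$, with $\pi_0=1$ and $\pi_{d+1}=0$. Since $\bar p_k$ is nonincreasing, Chebyshev's association inequality gives $\mathbb E[c\,\bar p_k(c)]\le\pi_k\mathbb Ec$. The expectation of the last display is therefore at most

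$$
\sum_{k=0}^d(\pi_k-\pi_{k+1})(s_k\mathbb Ec+h_kL)+C(\log H+\kappa).
$$

The weights $\pi_k-\pi_{k+1}$ are nonnegative and sum to one. ∎

### 5.4 From One Column to the Table

Write $\mathcal H_D(X)=\sum_D\mu_{ij}(e^{X_{ij}/2}-1)^2$. We begin with a crude bound.

**Lemma 7.** *With high probability, uniformly over $X\in\mathcal X$ and rectangles $D$ with $s$ rows and columns in total,*

$$
\ell_D(X)+\tfrac12\mathcal H_D(X)\le O(s\log n).
$$

*Proof.* Condition on the true parameters. When $\max Z_{ij}\le\log n$, each cell contributes at most $\log^2n$ to the left side. A cell with $e^{X_{ij}/2}>n^2$ contributes less than $-n^3$, so we may assume that $D$ has no such cell.

Round each $e^{X_{ij}/2}$ up to a multiple of $n^{-3}$. The left side falls by at most $O(|D|/n)=O(s)$. The rounded matrix is determined by the signs of $n^{O(1)}$ quadratic polynomials in the $(d+2)s$ entries of a factorization. By (F3), there are $n^{O(s)}$ choices of $D$ and the rounded matrix.

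For a fixed matrix, with $g_{ij}=e^{X_{ij}/2}-1$,

$$
\log\mathbb E\exp\big(\tfrac12\ell_D+\tfrac14\mathcal H_D\big)=\sum_D\mu_{ij}\big[(e^{M_{ij}}-1)g_{ij}-\tfrac14g_{ij}^2\big]\le\sum_D\mu_{ij}(e^{M_{ij}}-1)^2=O(s).
$$

Markov's inequality and a union bound finish the proof. ∎

Call a fit *admissible* if $\ell(X)\ge-n\log n$.

**Lemma 8.** *With high probability, the following hold uniformly over admissible fits. Both $\mathcal H(X)$ and $\|X\|_0^2$ are $O(n\log n)$. There are at most $C\log^7n$ hubs, and the core omits $O(n/\log^2n)$ rows and columns. Moreover,*

$$
\ell(X)\le\ell_{I\times J_0}(X)+\ell_{I_0\times J}(X)+Q_0(X)+C\sqrt n\,\|X\|_0+Cn. \tag{11}
$$

*Proof.* Lemma 7 gives $\mathcal H(X)=O(n\log n)$, and hence $\sum\min(X_{ij}^2,1)=O(n\log n)$. This bounds the number of heavy rows and columns. It also bounds $\|X\|_0^2$, since $|X_{ij}|\le\delta$ on the core.

By (F1), the columns that are not heavy are combinations, with coefficients in $[-1,1]$, of at most $d+2$ of them. Each hub row has an entry of size greater than $\delta/(d+2)$ in one of these. So $|I|\le(d+2)^3\delta^{-2}\log^3n$, and likewise for $J$.

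Now split the table into blocks.

- On the core, apply Lemma 4(b), and note that $\delta\|X\|_0^2=o(n)$.
- The corner $I_0^c\times J_0^c$ contributes at most $O(n/\log n)$, by Lemma 7.
- On $D=(I_0^c\setminus I)\times J_0$ we have $|X_{ij}|\le\delta$ and $\|M\|_D^2=o(n)$. Lemma 4(b) gives $\ell_D\le C\sqrt n\|X\|_D-\frac14\|X\|_D^2\le Cn$. The block $I_0\times(J_0^c\setminus J)$ is symmetric.

The two remaining blocks are the strips in (11). ∎

Define

$$
Q_V=\bar r\max_{f\ \rm affine}\sum_{j\in J_0}c_j\big(f(\hat v_j)^\top v_j-\tfrac12|f(\hat v_j)|^2\big).
$$

For admissible fits, $\mathrm{MSE}_V=1-Q_V/(nS)+o(1)$.

**Lemma 9.** *Fix $t\in[0,2]$. With high probability, uniformly over admissible fits, $Q_0(X)\le Q_V+o(n)$ and*

$$
\ell_{I\times J_0}(X)+tQ_V\le n\max_{0\le k\le d}\{tS_k+h_kL_u\}+Cn\mathcal E. \tag{12}
$$

*Proof.* *Step 1: the first inequality.* Let $\bar u$ be the $r$-weighted mean of the $u_i$ over $I_0$. By Lemma 8, $|\bar u|=O(\log^{-2}n)$. The vector

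$$
p_j=\frac1{\bar r\sqrt m}\sum_{i\in I_0}r_iX_{ij}(u_i-\bar u)
$$

is an affine function of $\hat v_j$, because $b_j$ cancels. Cauchy–Schwarz and $\|X\|_0^2=O(n\log n)$ give

$$
\langle M,X\rangle_0=\bar r\sum_{j\in J_0}c_jp_j^\top v_j+o(n).
$$

The matrix $m^{-1}\sum_{I_0}r_i(u_i-\bar u)(u_i-\bar u)^\top$ has norm at most $\bar r+O(n^{-1/3})$. Another application of Cauchy–Schwarz gives $\bar r\sum_{J_0}c_j|p_j|^2\le\|X\|_0^2+o(n)$. Hence $Q_0(X)\le Q_V+o(n)$.

*Step 2: reduction to (7).* Rescale the frequencies, keeping $\mu$ fixed, so that $c_+=1$. Then $r_i\ge e^{-L_u}$, and $\bar c\ge e^{-\kappa}$ by (3). Put $y_j=\sqrt{t\bar r}\,v_j$. By (3), $|y_j|^2\le CS$. So Lemma 6 applies with

$$
L=L_u,\qquad H=3+L_u+CS,\qquad s_k\mathbb Ec=tS_k,\qquad \log H\le C\mathcal E .
$$

For $j\in J_0$, let $\bar X_j$ be the average of $X_{ij}$ over $I_0$. Since $j$ is not heavy, $\bar X_j=O(n^{-1/2}\log^{3/2}n)$. The vector $x_j=(X_{ij}-\bar X_j)_{i\in I}$ is an affine function of $\hat v_j$. By Lemma 8,

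$$
\sum_{I\times J_0}(Z_{ij}+\mu_{ij}e^{X_{ij}})=O(n\log^8n),
$$

so subtracting $\bar X_j$ changes $\ell_{I\times J_0}$ by $o(n)$.

With $f$ attaining $Q_V$, the points $(x_j,\sqrt{t\bar r}f(\hat v_j))$ lie on one flat $F$ of dimension at most $d$. Let $\Phi_j(I,F)$ be (7) evaluated at $c_j$, $y_j$ and $(Z_{ij})_{i\in I}$. The left side of (12) is at most

$$
\sum_{j=1}^n\max(\Phi_j(I,F),-B)+o(n). \tag{13}
$$

It remains to bound (13) simultaneously for all $I$ with $|I|\le C\log^7n$ and all $F$.

*Step 3: a fixed pair $(I,F)$.* Condition on all $(r_i,u_i)$. The columns are then i.i.d. The law of $(c_j,y_j,(Z_{ij})_{i\in I})$ is within total variation distance $O(|I|/\sqrt n)$ of the law in Lemma 6.

Cap each summand of (13) at $\log^{10}n$. This has no effect when $\max Z_{ij}\le\log n$. By Lemma 6 and Hoeffding's inequality, the capped sum exceeds the right side of (12) with probability at most $\exp(-n/\log^{21}n)$.

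*Step 4: all pairs.* Cut each coordinate axis of $\mathbb R^I\times\mathbb R^{d_0}$ at the points $a/n$, for integers $|a|\le n^2$. This divides the space into boxes. Call two flats equivalent if they meet the same boxes.

Assume $\max Z_{ij}\le\log n$. At a point where the objective for column $j$ is at least $-B$, the quantities $|q|$, $e^{x_i}$ and $Z_{ij}|x_i|$ are all $O(\log^9n)$. The box of such a point is unbounded only in coordinates with $x_i\le-n$ and $Z_{ij}=0$. So the objective varies by $o(1)$ over that box. Equivalent flats therefore give the same value of (13), up to $o(n)$.

Write $F$ as the image of an affine map on $\mathbb R^d$, which has $O(\log^7n)$ coefficients. Form the matrix whose rows are the coefficient vectors of all the affine functions "coordinate minus cut point". Whether $F$ meets a given box is a question of linear feasibility. By the theorem of the alternative and Cramer's rule, the answer is determined by the signs of the minors of this matrix.

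These minors are $n^{O(1)}$ polynomials of degree at most $d+1$ in the coefficients. By (F3), there are $\exp(O(\log^8n))$ choices of $I$ and an equivalence class. Apply Step 3 to one representative of each and take a union bound. ∎

### 5.5 A Matching Construction

**Lemma 10.** *With high probability there is a two step fit with $\ell(X)\ge n\Psi(1)-Cn\mathcal E$. Its vectors have total $L_1$ norm at most $C'n$, with $C'$ as in Proposition 3, and total squared norm $O(n)$.*

*Proof.* Choose $k\le d_0$ attaining $\Psi(1)$, and put $h=h_k$. If $h=0$, omit the memorizing coordinates below.

*Memorizing coordinates.* Take the first $N$ rows with $r_i\le2r_-$, call them *special*, and label them $1,\dots,N$. Choose the constant $N$ so large that a column has at least $h$ nonzero counts in these rows with probability at least $1-1/(1+h\Lambda)$.

Let $\gamma$ be a large constant, and put $t_i=(\gamma^i,\gamma^{2i},\dots,\gamma^{2hi})$. In column $j$, let $i_1>\dots>i_h$ be the $h$ largest labels with nonzero counts. Define

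$$
P_j(x)=L_u\Big[1-\prod_{a=1}^h(1-x\gamma^{-i_a})^2\Big].
$$

If there are fewer than $h$ such labels, put $P_j=0$. Since $P_j$ has no constant term, $P_j(\gamma^i)=t_i^\top w_j$, where $w_j\in\mathbb R^{2h}$ takes finitely many values.

We use $P_j(\gamma^i)$ as the entry in row $i$ and column $j$. When $P_j\ne0$, there are three kinds of special rows.

- Each row $i_a$ has entry $L_u$ and contributes at least $L_u-2c_j/\bar c$.
- Each other row $i>i_h$ has count zero. Its product is at least $(\gamma-1)^2(1-1/\gamma)^{2h}\ge1$, so its entry is nonpositive and its contribution is nonnegative.
- The rows $i<i_h$ have entries in $[0,2hL_u/\gamma]$. For large $\gamma$ they contribute at least $-1$ together.

By the law of large numbers, the special rows contribute at least $n(hL_u-C)$. In the same way, choose $N$ special columns and vectors $w_i'$ that contribute at least $m(hL_v-C)$.

*Assembly.* Let the superscript $(k)$ denote the first $k$ coordinates, and let $\alpha$ be a large constant. Set

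$$
\hat u_i=\begin{cases}(0,\ \alpha\sqrt m\,t_i)&i\text{ special},\\ (u_i^{(k)},\ -w_i'/\alpha)&\text{otherwise},\end{cases}\qquad
\hat v_j=\begin{cases}(0,\ -\alpha\sqrt m\,t_j)&j\text{ special},\\ (v_j^{(k)},\ w_j/\alpha)&\text{otherwise},\end{cases}
$$

and add a zero coordinate if $k+2h<d$.

On the two special strips, $\hat u_i^\top\hat v_j/\sqrt m$ takes the values designed above. On their $N^2$ common cells it is nonpositive and $O(\sqrt n)$, which costs $O(\sqrt n\log n)$. Adding $\Gamma$ changes these contributions by $o(n)$.

On the remaining rectangle $D$, we have $X=M^{(k)}+Y$, where $M^{(k)}$ is built from the first $k$ true coordinates and

$$
Y_{ij}=\Gamma_{ij}-w_i'^\top w_j/(\alpha^2\sqrt m).
$$

For large $\alpha$, Lemma 4(c) gives $\|Y\|_D^2\le Cn$. Also $Q_D(M^{(k)})=nS_k+o(n)$, and the entries of $X$ on $D$ are $o(1)$. Lemma 4(b) now gives $\ell_D(X)\ge nS_k-Cn(1+\sqrt S)$. Adding the contributions proves the likelihood bound.

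Finally, take $\alpha$ larger than every possible $\|w_j\|_1$ and $\|w_i'\|_1$. The $2N$ special vectors have norm $O(\sqrt n)$, so both norm bounds follow. ∎

### 5.6 Proofs of the Main Results

*Proof of Theorems 1 and 2.* For an admissible fit, write

$$
T=\frac{\ell_{I\times J_0}(X)+\ell_{I_0\times J}(X)}n,\qquad q=\frac{Q_0(X)}n,\qquad \nu=\frac{\|X\|_0}{\sqrt n}.
$$

Let $\theta=L_u/\Lambda$, with $\theta=1$ if $\Lambda=0$. Lemma 9 with weight $\theta t$ gives

$$
\ell_{I\times J_0}/n+\theta tq\le\theta\Psi(t)+C\mathcal E.
$$

The same lemma with rows and columns exchanged has $\beta L_v$ in place of $L_u$. Apply it with weight $(1-\theta)t$ and add the two bounds. We obtain, w.h.p.,

$$
T+tq\le\Psi(t)+C\mathcal E,\qquad t\in\{\tfrac12,\,1-\tau,\,1,\,1+\tau\}. \tag{14}
$$

Fix $A\ge\mathcal E$, and consider a fit with $\ell(X)\ge n(\Psi(1)-A)$. It is admissible for large $n$. From (11), and (14) with $t=1/2$,

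$$
-CA\le q/2+C\nu .
$$

Cauchy–Schwarz gives $q\le(\sqrt{2S}+1)\nu-\nu^2/2$. Together these imply $\nu\le C(1+\sqrt S+\sqrt A)\le CA$. Hence

$$
\Psi(1)-A\le\ell(X)/n\le T+q+CA\le\Psi(1)+CA, \tag{15}
$$

with a larger constant in the last term. Taking $A=\mathcal E$ proves the upper bound of Theorem 1. Lemma 10 proves the lower bound for both families of fits.

A $\Delta$-maximizer satisfies (15) with $A=C\mathcal E+\Delta$. By the hypothesis of Theorem 2 and convexity of $\Psi$, we have $\Psi(1\pm\tau)=\Psi(1)\pm\tau S_k$. Subtracting $T+q\ge\Psi(1)-CA$ from (14) at $t=1\pm\tau$ gives

$$
|q-S_k|\le CA/\tau .
$$

Since $\mathrm{MSE}=1-q/S+o(1)$, this is the first claim of Theorem 2.

If $L_u\ge\beta L_v$, then $\theta\ge1/2$. Keeping $Q_V$ in the first application of Lemma 9 gives

$$
T+\theta Q_V/n+(1-\theta)q\le\Psi(1)+C\mathcal E .
$$

So $q-o(1)\le Q_V/n\le q+CA$, which proves the claim for $\mathrm{MSE}_V$. ∎

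*Proof of Proposition 3.* The fit of Lemma 10 is feasible for both objectives. Its $L_1$ penalty is at most $C'\lambda n$, and its $L_2$ penalty is at most $n$ when $\lambda\le\lambda_0$. Penalties are nonnegative, so comparison with this fit and Theorem 1 give both values of $\Delta$.

For the quadratic estimator, we have entrywise

$$
\frac{Z-\hat\mu}{\sqrt{\hat\mu}}-\sqrt{\hat\mu}\,M=e^{-\Gamma/2}\big[W-\sqrt\mu\,(e^\Gamma-1)(1+M)\big].
$$

The factor $e^{-\Gamma/2}$ rescales rows and columns by $1+o(1)$. By Lemma 4, the right side has operator norm at most $C\sqrt n$.

The matrix $\sqrt{\hat\mu}\circ M$ has rank at most $d$. So it is within $C\sqrt n$ of the best rank-$d$ approximation in operator norm. The difference has rank at most $2d$, so the same holds in Frobenius norm. Thus $\|X^{\rm quad}-M\|^2\le Cn$. ∎

## 6 Examples

In these examples we let $n\to\infty$ and then $\Lambda\to\infty$, with $\kappa$ fixed. The conclusions hold for unpenalized ML and for the $L_2$ penalty with $\lambda\le\lambda_0$. When the laws of $u$ and $v$ are fixed, they also hold for the $L_1$ penalty with any fixed weight. In every example, the error of the quadratic estimator tends to zero.

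### 6.1 Parity

Let $d_0=1$, and suppose that $\log\Lambda\ll S\le(1-\eta)\Lambda$ for a fixed $\eta>0$. For odd $d$ the maximum in $\Psi$ is attained at $k=1$, and for even $d$ at $k=0$. Hence

$$
\mathrm{MSE}\to\begin{cases}0&d\text{ odd},\\1&d\text{ even}.\end{cases}
$$

In the rare word model, $\mathrm{MSE}_V$ has the same limits. So for even $d$, no affine function of the fitted context vectors explains a positive fraction of the true variance.

### 6.2 Equal signal strengths

Let $d=d_0\ge2$, with $\sigma_1=\dots=\sigma_d=\sigma$. If $\rho\sigma\ge(1+\eta)\Lambda$, the error tends to $0$. If $\log\Lambda\ll\rho\sigma\le(1-\eta)\Lambda$, it tends to $1$ for even $d$ and to $1-1/d$ for odd $d$. In the rare word model, ML therefore has a sharp recovery threshold at $mn\log(1/\varepsilon)/\sigma$ samples.

### 6.3 Unequal signal strengths

For $(\sigma_1,\dots,\sigma_4)=(4,3,2,1)$, formula (4) gives the following limiting errors.

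| Range of $\rho/\Lambda$ | $(0,\frac27)$ | $(\frac27,\frac25)$ | $(\frac25,\frac23)$ | $(\frac23,2)$ | $(2,\infty)$ |
|---|---|---|---|---|---|
| ML, $d=4,6,\dots$ | 1 | 0.3 | 0.3 | 0 | 0 |
| ML, $d=5,7,\dots$ | 0.6 | 0.6 | 0.1 | 0.1 | 0 |
| Quadratic, $d\ge4$ | 0 | 0 | 0 | 0 | 0 |

Here one surplus dimension triples the sample size that ML needs for full recovery. A second surplus dimension restores the original threshold.

## 7 Conclusions

We have determined to leading order what likelihood maximization learns in the Poisson embedding model. It agrees with the quadratic approximation when each pair of directions in (4) carries more information than $\Lambda$. Otherwise it uses the weaker pairs of dimensions to memorize rare counts. This does not conflict with the state evolution of [1], which concerns AMP for the quadratic loss. It shows that the quadratic loss can give a better estimator than the likelihood it approximates.

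The results have three limits. They concern global near-maximizers, which gradient descent need not find. The memorizing vectors in Lemma 10 are exponentially large in $1/\varepsilon$, so our $\lambda_0$ is very small and the $L_1$ statement needs very large $n$. The error term $\mathcal E$ also does not resolve the regime $S=O(\log\Lambda)$. It remains open how strong an $L_2$ penalty must be to remove the steps.
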